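# Reducing the Height Overhead of Maximum Flows in Balanced and Integer-Weighted Graph Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric graph template with $n$ vertices, $m$ edges and nesting height $h$ describes a graph that can be exponentially larger. Ben-Nun, Gianinazzi, Hoefler and Oltchik state an $O(mnh)$ bound for a maximum flow between two vertices of this graph, using a network that can have $\Theta(mh)$ edges. We reduce the dependence on $h$.

For undirected or Eulerian templates with real weights, we compute a maximum flow in $O(mn\log h)$ time. If their weights and parameters are polynomially bounded integers, then after $m^{1+o(1)}$ preprocessing we report the flow value of any pair in $O(h)$ time. For general directed templates with polynomially bounded integer weights and parameters, we obtain $m^{1+o(1)}\min\{h,\sqrt n\}$ time. Under the $k$-Cycle Hypothesis, the exponent of the last factor cannot be lowered. If edges between sibling instances are allowed, the problem is #P-hard.

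## 1 Introduction

A nest of parallel loops is short to write down, while its execution graph grows exponentially with the nesting depth. Ben-Nun et al. [1] analyze such graphs through their short description, a *parametric graph template*, and use maximum flows to bound data movement.

A flow between *all* copies of two vertices reduces to one ordinary flow problem of the size of the template. A flow between two *individual* copies is harder, because choosing the copies breaks the symmetry at every level of the nesting. The algorithm of [1] therefore duplicates part of the template at every level. No flow solver, however fast, can recover the time spent writing down these duplicates.

We ask how much of this overhead is necessary. In undirected graphs, we show that some minimum cut is fully symmetric inside a single copy of a template, so the duplication at every level can be dropped. In directed graphs with bounded weights, the deep part of each duplicate has so much capacity that only its reachability relation matters.

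### 1.1 Parametric Graph Templates

We use the model of [1]. The *template graph* $G=(V,E)$ has $n$ vertices, $m$ edges and finite weights $w\ge 0$. The *templates* are a laminar family of nonempty subsets of $V$ that includes the root $V$. They form a tree of height $h$. Each template $T$ has a positive integer *parameter* $P_T$, and $P_V=1$. A vertex $v$ *belongs to* the smallest template $T(v)$ that contains it.

We assume the *no jumping* rule: for every edge $e=(u,v)$, the templates $T(u)$ and $T(v)$ are equal or adjacent in the tree. Let $T(e)$ be the deeper of the two.

An *instance* of $T$ is given by an *address*, which selects one of $P_{T'}$ indices for every template $T'\supseteq T$. The *instantiation* $\hat G$ has a copy of each vertex $v$ for every instance of $T(v)$. It has a copy of each edge $e$, of weight $w(e)$, for every instance of $T(e)$. This copy joins the copies of the endpoints with consistent addresses. Copies of vertices and edges are also called instances. An instance of $T$ *contains* the vertex instances whose addresses extend its own.

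### 1.2 Related Work

**Template Flows and Cuts.** For a flow between two individual instances, [1, Theorem 2] states the bound $O(mnh)$. The algorithm builds a network with $O(nh)$ vertices and $O(mh)$ edges. (Inserting these sizes directly into Orlin's bound gives $O(mnh^2)$. We compare with the smaller, stated bound.) The longer version [2] also treats *global* minimum cuts of undirected templates, again with a factor $h$, and confines one side of such a cut to a single instance. Our Lemma 1 is a counterpart for prescribed terminals.

**Flow Algorithms.** Maximum flows take $O(mn)$ time for real capacities [3] and almost-linear time for polynomially bounded integers [4]. A recent preprint gives near-linear expected time in the latter case [5]. We use flow solvers as black boxes. Dadush et al. [6] obtain faster strongly polynomial bounds for structured networks, which must be given explicitly. Replacing edges of abundant capacity by reachability shortcuts is an idea from Orlin [3], developed further in [6].

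**Techniques We Build On.** Uncrossing a cut with its images under automorphisms goes back to Mader and Watkins [7]. Nested minimum cuts are central to parametric flow [8], and flows that are maximum for all sets in a chain of sinks are due to Megiddo [9]. Recursion on small separators is standard for path problems [10]. Our hardness proofs use color coding [11] and the Chinese remainder encoding of Stockmeyer and Meyer [12].

### 1.3 Problem Statement

In the *maximum single-$s$-$t$ flow* problem we are given two distinct vertices $\hat s,\hat t$ of $\hat G$, called the *terminals*. They are instances of $s,t\in V$, specified by their addresses. We seek the maximum $\hat s$-$\hat t$ flow value $\lambda$ and a succinct description of a flow that attains it.

The input is *balanced* if every vertex of $\hat G$ has equal incoming and outgoing weight, that is, if $\hat G$ is Eulerian. This includes undirected graphs, viewed as pairs of opposite edges. The undirected case is natural for data movement, which [1] charges to edges crossing a partition in either direction.

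The input is *polynomially bounded* if all weights and parameters are integers of value at most $m^{O(1)}$. Its instantiation can still be exponentially large.

### 1.4 Our Results

All our algorithms are deterministic.

| Input | Output | Time |
|---|---|---|
| Balanced, real weights, any parameters (Theorem 1) | value and flow | $O(mn\log h)$ |
| Balanced, polynomially bounded (Theorem 2) | values for all pairs | $m^{1+o(1)}$, then $O(h)$ per pair |
| Directed, polynomially bounded (Theorem 3) | value and flow, with some paths left implicit | $m^{1+o(1)}\min\{h,\sqrt n\}$ |

Theorem 1 replaces $h$ by $\log h$ in the strongly polynomial bound of [1] for balanced inputs. Theorems 2 and 3 can run in less time than it takes to build the network of [1]. For example, if $m=O(n)$ and $h=\Theta(n)$, that network can have $\Theta(n^2)$ edges, while our bounds are $n^{1+o(1)}$ and $n^{3/2+o(1)}$.

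Theorem 3 gains over $mh$ only for heights above $\sqrt n$. Under the $k$-Cycle Hypothesis, the exponent of $\min\{h,\sqrt n\}$ is optimal, even for acyclic graphs with unit weights (Theorem 4). Theorem 5 shows that the extension to sibling edges is #P-hard.

We do not improve the bound for unbalanced inputs with arbitrary real weights. Note also that [1] removes jumping edges by introducing infinite weights. Our weights are finite, so the no jumping rule is an assumption of our results.

## 2 Preliminaries

**Conventions.** We assume that $G$ has no loops and that $n=O(m)$. In running times, $h$ stands for $\max\{h,2\}$, and arithmetic operations have unit cost. There are $O(n)$ templates. We delete all edges of weight $0$. We also remove all non-root templates with parameter $1$ from the family, which preserves $\hat G$ and the no jumping rule. Hence $P_T\ge 2$ for all $T\ne V$.

**Reweighted graph.** Let $N(T)=\prod_{T'\supseteq T}P_{T'}$ be the number of instances of $T$. Write $N(v)=N(T(v))$ and $N(e)=N(T(e))$. An instance of $v$ meets exactly $N(e)/N(v)$ instances of each edge $e$ at $v$. As in [1], the *reweighted graph* $G'$ is $G$ with weights $w'(e)=w(e)N(e)$.

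**Aligned terminals.** The terminals are *aligned* if they lie in the same instance of every template that contains both $s$ and $t$. If they are not, take the topmost template $T$ that violates this condition. Replace $T$, with its descendants and incident edges, by two copies with parameters $1$ and $P_T-1$. The first copy accounts for the instance that contains $\hat s$. This is one step of partial instantiation [1]. It preserves $\hat G$, at most doubles the size, and aligns the terminals. We then remove templates with parameter $1$ again. Aligned terminals satisfy $s\neq t$.

**Marked templates and main instances.** For aligned terminals, a template is *marked* if it contains $s$ or $t$. Exactly one of its instances contains a terminal. We call this its *main instance*.

**Tools.** We use the following results for a graph with $n$ vertices and $m$ edges.

- A maximum flow can be computed in strongly polynomial time $O(mn)$ [3].
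- For integer capacities at most $K$, where $K\ge2$, it can be computed deterministically in $m^{1+o(1)}\log K$ time [4].
- For an undirected graph with polynomially bounded integer weights, a Gomory–Hu tree can be computed deterministically in $m^{1+o(1)}$ time [13]. The minimum cut value of a pair is the least weight on its tree path. After near-linear preprocessing, this weight is found in constant time [14].

## 3 Balanced Templates

In a balanced graph, $w$ is itself a circulation. Hence $f\mapsto(f+w)/2$ is a bijection from signed flows with $|f|\le w$ to directed flows, and it halves the value. We may therefore ignore directions.

Throughout this section, graphs are undirected and flows are signed. We write $\operatorname{div}f(v)$ for the net outflow at $v$, and $\hat c$ and $c'$ for the cut functions of $\hat G$ and $G'$.

### 3.1 Cut Localization

For an instance $I$ of $T$ and a set $X\subseteq T$, let $X^I$ consist of all instances of vertices of $X$ that are contained in $I$. Each edge $e$ leaving $X$ has $N(e)/N(T)$ instances leaving $X^I$, and no other edge has any. Thus
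$$\hat c(X^I)=c'(X)/N(T).\tag{1}$$
We show that cuts of this form suffice. The terminals need not be aligned for this.

**Lemma 1.** *Some minimum $\hat s$-$\hat t$ cut has a side of the form $X^I$.*

*Proof.* Among the sets of cut value $\lambda$ that contain exactly one terminal, let $S$ have the fewest vertices. We first show that every automorphism $\pi$ of $\hat G$ satisfies $\pi S=S$ or $\pi S\cap S=\emptyset$.

Call a set *good* if it separates $\hat s$ from $\hat t$, or $\pi\hat s$ from $\pi\hat t$. A good set has cut value at least $\lambda$. If equality holds, it has at least $|S|$ vertices. Let
$$A=S\cap\pi S,\qquad B=S\setminus\pi S,\qquad C=\pi S\setminus S,$$
and let $D$ be the set of remaining vertices. The sets $A\cup B$, $A\cup C$, $D\cup B$ and $D\cup C$ are good. A union of two sets can be good only if one of them is. So either $A$ and $D$ are both good, or $B$ and $C$ are both good.

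Submodularity and symmetry give $\hat c(A)+\hat c(D)\le2\lambda$ and $\hat c(B)+\hat c(C)\le 2\lambda$. In the first case $\hat c(A)=\lambda$, which forces $A=S$ and $\pi S=S$. In the second case $\hat c(B)=\lambda$, which forces $B=S$ and $\pi S\cap S=\emptyset$.

Now let $I$ be the deepest instance that contains $S$. Consider two instances $J,J'$ strictly below $I$, of the same template and with the same parent instance. Let $\pi$ be the automorphism that swaps them.

Suppose $S\subseteq J\cup J'$. By the choice of $I$, the set $S$ meets both. No edge joins $J$ and $J'$, so the part of $S$ containing the terminal is a smaller set of no larger cut value, a contradiction. Hence $\pi$ fixes a vertex of $S$, and therefore $\pi S=S$. These swaps move any instance of a vertex in $I$ to any other instance of that vertex in $I$. Thus $S=X^I$ for some $X$. ∎

### 3.2 Nested Cuts

Align the terminals. Let $A_0\supset A_1\supset\cdots$ be the templates containing $s$, and let $B_0\supset B_1\supset\cdots$ be those containing $t$. Define
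$$\mu_j=\min\{c'(X): s\in X\subseteq A_j\setminus\{t\}\},\qquad \nu_j=\min\{c'(X): t\in X\subseteq B_j\setminus\{s\}\}.$$
Both sequences are nondecreasing, and $\mu_0=\nu_0$. A set $X^I$ separates the terminals exactly when $I$ is a main instance and $X$ contains exactly one of $s,t$. Lemma 1 and (1) therefore give
$$\lambda=\min\Big\{\min_j\frac{\mu_j}{N(A_j)},\ \min_j\frac{\nu_j}{N(B_j)}\Big\}.\tag{2}$$

**Lemma 2.** *All $\mu_j$ and $\nu_j$, with minimizers, can be computed in $O(mn\log h)$ time.*

*Proof.* Let $i<j$, and let $X_i,X_j$ be minimizers for $\mu_i,\mu_j$. Their union is feasible for $i$ and their intersection is feasible for $j$. By submodularity,
$$X_i\cup X_j\text{ is a minimizer for }\mu_i,\qquad X_i\cap X_j\text{ is a minimizer for }\mu_j.\tag{3}$$

We recurse on an interval of indices and two sets $Y\subseteq Z$. The invariant is that every index in the interval has a minimizer between $Y$ and $Z$. Initially, $Y=\{s\}$ and $Z=V\setminus\{t\}$.

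For the median index $j$, one minimum cut computation finds a minimizer $X_j$ between $Y$ and $Z\cap A_j$. We recurse on the smaller indices with $(X_j,Z)$ and on the larger ones with $(Y,X_j)$. By (3), this preserves the invariant.

Each call receives $G'$ with $Y$ and $V\setminus Z$ contracted, and with the edges between these two vertices merged. At a fixed recursion depth, the sets $Z\setminus Y$ are disjoint. The graphs at that depth thus have $O(n)$ vertices and $O(m)$ edges in total. There are $O(\log h)$ depths. The $\nu_j$ are treated symmetrically. ∎

### 3.3 Flow Lifting

Equation (2) gives the value and a minimum cut. To obtain a flow, we construct one vector on $G'$ for each marked template and then combine these vectors. Assume $\lambda>0$, and let $\chi=\mathbf 1_s-\mathbf 1_t$.

**Lemma 3.** *In $O(mn)$ further time, we can orient the edges and find vectors $F_T\in\mathbb R^E$, one for each marked template $T$, such that:*

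1. *$\operatorname{div}F_T(v)=\lambda N(T)\chi(v)$ for all $v\in T$.*
2. *$0\le F_T\le w'$, and $F_T\le F_C$ for every marked child $C$ of $T$.*

*Proof.* Let $X$ be a minimizer for $\mu_0$, and contract $V\setminus X$ into $t$. Put $R_j=\{t\}\cup(X\setminus A_j)$, $R_{-1}=\emptyset$ and $\mu_{-1}=0$. By (3), the minimum cut between $s$ and $R_j$ in the contracted graph has value $\mu_j$.

Add a vertex $z_j$ with uncapacitated arcs from $R_j\setminus R_{j-1}$. Some flow from $s$ delivers exactly $\mu_j-\mu_{j-1}$ to every $z_j$. To see this, connect $z_0,z_1,\dots$ to a new sink one at a time, and augment to a maximum flow after each step. Simple augmenting paths never decrease the flow on an earlier sink arc, and the total on those arcs is already maximum. We can find such a flow with one maximum flow computation, by giving the sink arcs the capacities $\mu_j-\mu_{j-1}$.

Decompose this flow into paths and cycles in $O(mn)$ time. Let $g_j$ be the sum of the paths through $z_j$, restricted to $E$. The flow $g_0$ saturates every edge leaving $X$. So for $j\ge1$, the flow $g_j$ stays inside $X$ and carries $\mu_j-\mu_{j-1}$ units from $s$ to vertices outside $A_j$.

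Symmetrically, contracting $X$ gives flows $g'_j$ directed towards $t$. For $j\geq1$, the flow $g'_j$ stays inside $V\setminus X$ and carries $\nu_j-\nu_{j-1}$ units from vertices outside $B_j$ to $t$.

The flows $g_0$ and $g'_0$ agree on the cut, so they glue to an $s$-$t$ flow $f_0$ of value $\mu_0$. On each edge, $f_0$ and all $g_j,g'_j$ with $j\ge1$ point in the same direction, and their sum is at most $w'$. Orient the edge in that direction.

Let $\alpha_j(x)\in[0,1]$ be the fraction of the interval $[\mu_{j-1},\mu_j]$ that lies below $x$, or $0$ if the interval is a point. Define $\beta_j$ in the same way from $\nu$. For a marked $T$, let $A_p$ and $B_q$ be the smallest templates in the two chains that contain $T$. Set
$$F_T=\alpha_0(\lambda N(T))\,f_0+\sum_{j\ge1}\alpha_j(\lambda N(A_p))\,g_j+\sum_{j\ge1}\beta_j(\lambda N(B_q))\,g'_j .$$
The coefficients lie in $[0,1]$ and do not decrease from parent to child. This proves property 2.

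By (2), $\lambda N(A_p)\le\mu_p$. So only flows $g_j$ with $j\le p$ occur, and they end outside $A_j\supseteq T$. Likewise, the flows $g'_j$ that occur start outside $T$. Hence the divergence vanishes on $T\setminus\{s,t\}$. If $s\in T$, then $A_p=T$, and the divergence at $s$ is
$$\sum_{j\ge0}\alpha_j(\lambda N(T))(\mu_j-\mu_{j-1})=\lambda N(T).$$
The case $t\in T$ is symmetric. This proves property 1.

Using prefix sums of the $g_j$ and $g'_j$, we compute all $F_T$ in $O(mh)\subseteq O(mn)$ time. ∎

**Algorithm: Flow Lifting.** For an instance $K$ of any template, follow the path from the root instance to $K$. Let $T$ be the template of the last main instance on this path. If the path continues into an instance of a marked child $C$ of $T$, set
$$\varphi_K=F_T-\frac{F_C-F_T}{P_C-1}.$$
Otherwise set $\varphi_K=F_T$. For every edge $e$ and every instance $K$ of $T(e)$, the corresponding copy of $e$ carries $\varphi_K(e)/N(e)$ units.

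There are only $O(h)$ distinct vectors $\varphi_K$. They form our description of the flow.

**Lemma 4.** *Flow Lifting defines a feasible $\hat s$-$\hat t$ flow of value $\lambda$.*

*Proof.* Both $F_T$ and $(F_C-F_T)/(P_C-1)$ lie between $0$ and $w'$. Thus $|\varphi_K|\le w'$, and the capacities are respected.

For a vector $F$ and an instance $I$, let $[F]_I$ put $F(e)/N(e)$ on every instance of $e$ that has an endpoint in $I$. For a marked template $C$ with parent $T$, let $D_C=F_C-F_T$, and let $I_C$ be the main instance of $C$. By telescoping, the lifted flow equals
$$[F_V]_{\text{root}}+\sum_{C\ne V\text{ marked}}\Big([D_C]_{I_C}-\frac1{P_C-1}\sum_J[D_C]_J\Big),$$
where $J$ ranges over the other $P_C-1$ instances of $C$ with the same parent as $I_C$.

At an instance of $v$ inside $I$, the divergence of $[F]_I$ is $\operatorname{div}F(v)/N(v)$. Outside $I$, it can be nonzero only at vertices that belong to the parent instance. There it is the same for $I_C$ and every $J$, so these contributions cancel in each bracket.

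Hence the instance of $v$ belonging to $K$ has divergence $\operatorname{div}\varphi_K(v)/N(v)$. There are three cases.

- If $K$ is a main instance, this equals $\lambda\chi(v)$.
- If the path to $K$ leaves the main instances through an unmarked template, then $v\notin\{s,t\}$ and the divergence is $0$.
- If it leaves through a marked template $C$, then $v\in C$. Since $N(C)=P_CN(T)$,
$$\operatorname{div}\varphi_K(v)=\lambda\chi(v)\Big(N(T)-\frac{N(C)-N(T)}{P_C-1}\Big)=0.$$

So the divergence is $\lambda$ at $\hat s$, $-\lambda$ at $\hat t$, and $0$ elsewhere. ∎

All numbers computed have polynomial encoding length. Lemmas 1–4 give our first result.

**Theorem 1.** *In a balanced parametric graph template with nonnegative real weights and arbitrary parameters, a maximum single-$s$-$t$ flow can be computed in strongly polynomial time $O(mn\log h)$.*

### 3.4 All Pairs of Instances

We now drop the alignment and treat all pairs of terminals together. Let $H_T$ be $G'$ with $V\setminus T$ contracted into a vertex $o$ and all weights divided by $N(T)$. Let $\kappa_T(u,v)$ be the minimum $u$-$v$ cut value in $H_T$, with $\kappa_T(u,u)=\infty$. By Lemma 1 and (1), $\lambda$ is the least of the following $O(h)$ numbers:

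- $\kappa_T(s,t)$, for each template $T$ with an instance that contains both terminals;
- $\kappa_T(s,o)$, for each other template containing $s$;
- $\kappa_T(t,o)$, for each other template containing $t$.

The graphs $H_T$ do not depend on the terminals, but together they can have $\Theta(mh)$ edges. For bounded inputs, we can contract most of these edges.

**Theorem 2.** *A balanced, polynomially bounded parametric graph template can be preprocessed in $m^{1+o(1)}$ time so that the maximum flow value between any two vertices of its instantiation can be reported in $O(h)$ time.*

*Proof.* Let $U$ bound the weights and parameters. A vertex of $\hat G$ meets at most $U$ instances of each edge, so $\lambda\le\Lambda:=mU^2$. Choose an integer $L=O(\log m)$ with $2^L>\Lambda$. The *depth* of an edge $e$ is the depth of $T(e)$.

If $T$ has depth $d$, every edge of $H_T$ of depth at least $d+L$ has weight above $\Lambda$. Contract these edges, and cap the weights of the remaining ones at $\Lambda$. This preserves $\min\{\kappa_T,\Lambda\}$. Each edge now remains, possibly as a loop, in at most $L$ graphs.

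To build the graphs, process the depths $d$ in decreasing order. Maintain the components of the edges of depth at least $d+L$ in a union–find structure. We call these components *classes*. A class that meets no remaining edge of $H_T$ is an entire connected component of $G$. It is isolated in $H_T$ and in the graphs of all ancestors of $T$. We do not store it, and refer to it by the name of that component.

For every vertex $v$, record its class in $H_{T(v)}$. For every stored class, record the class containing it in the graph of the parent template. All of this takes near-linear time and $O(mL)$ space. Finally, compute a Gomory–Hu tree of the disjoint union of the contracted graphs.

A query compares the two addresses and follows the recorded classes of $s$ and $t$ up to the root. Each required value $\min\{\kappa_T,\Lambda\}$ takes constant time. It is $\Lambda$ for equal classes, $0$ for distinct classes one of which is not stored, and is otherwise read from the tree. ∎

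## 4 Directed Templates

Lemma 1 uses the symmetry of the cut function, so directed graphs need a different approach. Let all weights and parameters be integers at most $U$, where $U\ge 2$. Align the terminals and put $W=\sum_{e\in E}w(e)$. We may assume $W\geq1$.

We start from the network $Q$ that partial instantiation and reweighting produce [1]. It has two kinds of parts.

- The *spine* has the vertices $v$ with $T(v)$ marked and the edges $e$ with $T(e)$ marked, with capacities $w(e)$. These represent the copies that belong to main instances.
- Every template $C$ with a marked parent has a *side copy*. It represents the $r_C$ non-main instances of $C$ under the main instance of the parent. Here $r_C=P_C-1$ if $C$ is marked, and $r_C=P_C$ otherwise. The side copy has new copies of the vertices of $C$ and of their incident edges. Endpoints outside $C$ are spine vertices. The capacity of $e$ is $r_Cw(e)N(e)/N(C)$.

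Summing a flow of $\hat G$ over the represented edges gives a flow of $Q$. Conversely, dividing a flow of $Q$ evenly among the represented edges gives a flow of $\hat G$. Conservation holds because the vertices represented by one vertex of $Q$ meet equally many of the edges represented by any given edge of $Q$. So $Q$ has maximum flow value $\lambda$. We do not build $Q$ in full.

### 4.1 Truncated Instantiation

The *level* of a vertex is the depth of the smallest marked template containing it. Let $V_j$ be the set of vertices of level $j$. Edges join equal or consecutive levels. Call a level *thin* if $|V_j|\le\sqrt n$. Empty levels are thin, and fewer than $\sqrt n$ levels are not thin. Put $L=\lceil\log_2(nW)\rceil\ge1$.

**Algorithm: Truncated Instantiation.** For each marked $C\ne V$, let $i$ be its depth and let $k$ be the first thin level with $k\ge i+L$. The *deep part* of the side copy of $C$ is the subgraph induced by its vertices of level at least $k$.

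1. Omit the edges of the deep part and its vertices of level greater than $k$.
2. For distinct $u,v\in V_k\cap C$, add a *shortcut* $(u,v)$ of capacity $r_CW$ if the deep part has a path from $u$ to $v$.

Finally, for every side copy, marked or not, cap its capacities at $r_CW$. Call the result $Q^*$.

**Lemma 5.** *The network $Q^*$ has maximum flow value $\lambda$. Any flow of $Q^*$ becomes a feasible flow of $Q$ when each shortcut is routed along an arbitrary simple path between its ends in the deep part.*

*Proof.* Take a maximum flow of $Q$ that is a sum of simple paths. The terminals lie on the spine, and the edges entering the side copy of $C$ have total capacity at most $r_CW$. So the paths that visit this copy carry at most $r_CW$ in total.

Each end of a maximal subpath of deep edges is adjacent to a vertex of level below $k$, and therefore lies in $V_k$. Replace every such subpath by its shortcut. The paths remain simple, so no edge of the copy carries more than $r_CW$. We obtain a flow of $Q^*$ of value $\lambda$.

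Conversely, a side copy has at most $|V_k|^2\le n$ shortcuts. Routing them puts at most $nr_CW$ on any deep edge $e$. The template $T(e)$ lies at least $L$ steps below $C$, so $e$ has capacity at least $r_C2^L\ge nr_CW$ in $Q$. ∎

**Lemma 6.** *The network $Q^*$ has $O(m(\sqrt n+L))$ vertices and edges, and its capacities are integers at most $UW$.*

*Proof.* The unmarked templates with a marked parent are disjoint. Their side copies and the spine thus have total size $O(m)$.

The side copy of a marked template of depth $i$ keeps only levels between $i$ and $k\le i+L+\sqrt n$. Each vertex lies in at most one template of each depth. So each vertex and edge of $G$ appears in $O(\sqrt n+L)$ copies.

The copies of depth $i$ together have at most $|V_k|^2$ shortcuts. If level $i+L$ is thin, this is at most $\sqrt n\,|V_{i+L}|$. Otherwise it is at most $n$, and this happens for fewer than $\sqrt n$ values of $i$. Hence there are at most $2n^{3/2}=O(m\sqrt n)$ shortcuts. The capacity bound follows from $r_C\le U$. ∎

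### 4.2 Finding the Shortcuts

A separate search from every vertex of every thin level could take $\Theta(mn)$ time. We share the work between levels instead. Let $b(u,v)$ be the largest $k$ such that $G$ has a $u$-$v$ path using only vertices of level at least $k$. Set $b(u,v)=-\infty$ if there is no path.

A path that leaves a marked template of depth $i$ visits level $i-1$. So the shortcut $(u,v)$ in step 2 exists exactly when $b(u,v)=k$.

**Lemma 7.** *The values $b(u,v)$ for all pairs in a common thin level can be computed in $O(m\sqrt n\log^2n)$ time.*

*Proof.* A recursive call receives two thin levels $a<z$ and the values of $b$ on $B\times B$, where $B=V_a\cup V_z$. We start with the empty levels $a=-1$ and $z=h+1$. A call returns if no thin level lies strictly between $a$ and $z$.

Let $H=G[V_a\cup\dots\cup V_z]$, and define $b_H$ like $b$, using paths in $H$ only. A path that leaves $H$ re-enters it for the last time at a vertex of $B$. Hence, for $u,v$ in $H$,
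$$b(u,v)=\max\Big\{b_H(u,v),\ \max_{x\in B}\min\{b(u,x),b_H(x,v)\}\Big\}.$$
Given $b(u,\cdot)$ on $B$, one run of the bottleneck version of Dijkstra's algorithm in $H$ therefore computes $b(u,\cdot)$ on all of $H$. The run starts from $u$ and from $B$, with the given values as initial labels. Symmetrically, a backward run extends $b(\cdot,v)$ from $B$ to $H$.

Let $c$ be the median thin level strictly between $a$ and $z$. First search forward and backward from every vertex of $B$. This gives $b$ on $B\times V_c$ and on $V_c\times B$. Now we can search forward from every vertex of $V_c$, which gives $b$ on $V_c\times V_c$. Recurse on $(a,c)$ and $(c,z)$.

A call makes at most $5\sqrt n$ searches. At a fixed recursion depth, each vertex and edge lies in at most two graphs $H$. Each depth thus costs $O(m\sqrt n\log n)$, and there are $O(\log n)$ depths. ∎

**Theorem 3.** *In a directed parametric graph template whose weights and parameters are integers at most $U$, with $U\ge2$, a maximum single-$s$-$t$ flow can be computed in time*
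$$m^{1+o(1)}\cdot\min\{h,\ \sqrt n+\log U\}\cdot\log U .$$
*The flow is represented as in Lemma 5. For polynomially bounded inputs, the time is $m^{1+o(1)}\min\{h,\sqrt n\}$.*

*Proof.* If $h\le\sqrt n+L$, skip steps 1 and 2 and only cap the capacities. The proof of Lemma 5 still applies, and the network has size $O(mh)$. Otherwise, find the shortcuts with Lemma 7.

In both cases, build each side copy by traversing the templates of its retained levels from the top, capping the running products $N(e)/N(C)$ at $W$. The time is proportional to the size bound, which is $O(mh)$ or that of Lemma 6. Then apply [4]. The claim follows from $W=O(mU)$ and $L=O(\log m+\log U)$. ∎

### 4.3 A Matching Lower Bound

The *$k$-Cycle Hypothesis* states that for every $\varepsilon>0$ there is a constant $k$ such that no algorithm, even a randomized one, detects a $k$-cycle in $m$-edge directed graphs in $O(m^{2-\varepsilon})$ time on a word RAM (see [15]). We use each level of a template to answer one reachability question.

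**Lemma 8.** *Let $D$ be an acyclic graph with vertex pairs $(a_i,b_i)$ for $0\le i<q$. By adding $O(q^2)$ vertices and edges, we can build an acyclic template of height $q$, with unit weights and all non-root parameters $2$, in which $\lambda>2(q-1)$ if and only if some $a_i$ reaches $b_i$ in $D$.*

*Proof.* Take a chain of templates $T_0\supset\dots\supset T_q=V(D)$. For $0\le i,j<q$, create vertices $\sigma_j,\tau_j,x_{j,i},y_{j,i}$ that belong to $T_j$. Write $x_{q,i}=a_i$ and $y_{q,i}=b_i$. We first use the following weighted edges.

- Weight $1$: the edges of $D$, and all $(x_{j,i},x_{j+1,i})$ and $(y_{j+1,i},y_{j,i})$.
- Weight $3$: $(\sigma_j,x_{j,j})$ and $(y_{j,j},\tau_j)$, as well as $(\sigma_j,y_{j,i})$ and $(x_{j,i},\tau_j)$ for $i\ne j$.
- Weight $3q$: $(\sigma_{j+1},\sigma_j)$ and $(\tau_j,\tau_{j+1})$ for $j\le q-2$.

This graph is acyclic. The terminals are the copies of $\sigma_{q-1}$ and $\tau_{q-1}$ in one instance of $T_{q-1}$. Let $\rho_j=1$ if $a_j$ reaches $b_j$, and $\rho_j=0$ otherwise.

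Call a cut *canonical* if its source-side spine vertices are exactly the $\sigma_j$, the $x_{j,j}$, and the $y_{j,i}$ with $i\ne j$. On the spine, it cuts exactly the $2(q-1)$ unit edges $(x_{j,j},x_{j+1,j})$ and $(y_{j+1,j},y_{j,j})$ with $j\le q-2$.

Consider a non-main instance of $T_{j+1}$ under the main instance of $T_j$. In a canonical cut, the only edge into it from a source-side spine vertex starts at $x_{j,j}$. The only edge from it to a sink-side spine vertex ends at $y_{j,j}$. A path through the instance between these two edges cannot use a $\sigma$- or $\tau$-vertex. It must descend to $a_j$, cross $D$ to $b_j$, and ascend again. So the least possible contribution of this instance is $\rho_j$.

There is one such instance for each $j<q-1$, and there are two for $j=q-1$. The best canonical cut therefore has value
$$2(q-1)+\sum_{j<q}\rho_j+\rho_{q-1}<3q .$$

Hence a minimum cut contains no edge of weight $3q$. It has all spine vertices $\sigma_j$ on the source side and all spine vertices $\tau_j$ on the sink side. If another spine vertex is not on its canonical side, its edge of weight $3$ is cut. Its other edges in $\hat G$ are at most three unit edges, so moving it does not increase the value. Thus some minimum cut is canonical, and $\lambda$ equals the displayed value.

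Finally, replace each edge $e$ of weight $K>1$ by $K$ unit-weight paths of length two through new vertices belonging to $T(e)$. This preserves $\lambda$ and adds $O(q^2)$ vertices and edges. ∎

**Theorem 4.** *Let $0<\varepsilon\le\gamma\le1/2$. Under the $k$-Cycle Hypothesis, no algorithm computes the maximum single-$s$-$t$ flow value in $O(mn^{\gamma-\varepsilon})$ time on all directed templates of height at most $n^\gamma$. This holds even for acyclic template graphs with unit weights and all non-root parameters $2$.*

*Proof.* Take a directed graph with $n$ vertices, $m$ edges and no isolated vertices. Color its vertices randomly with $0,\dots,k-1$, and keep only the edges from a color $c$ to color $c+1\bmod k$. Split every vertex $v$ of color $0$ into $a_v$, with the outgoing edges, and $b_v$, with the incoming edges.

The result $D$ is acyclic. If $a_v$ reaches $b_v$, then $v$ lies on a $k$-cycle. Conversely, a fixed $k$-cycle yields such a path with probability at least $k^{-k}$.

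Divide the pairs $(a_v,b_v)$ into $O(n^{1-\gamma})$ groups of at most $n^\gamma$ pairs, and apply Lemma 8 to each group. Each template has between $n$ and $O(n)$ vertices, $O(m)$ edges, and height at most $n^\gamma$. The supposed algorithm handles all groups in $O(mn^{1-\varepsilon})\subseteq O(m^{2-\varepsilon})$ time. For every fixed $k$, a constant number of repetitions detects a $k$-cycle with probability at least $2/3$, contradicting the hypothesis. ∎

## 5 Edges Between Sibling Instances

The model of [1] has an extension with *sibling edges*. Such an edge joins two vertices that belong to one template. Its copies lead from each instance to a sibling instance, chosen by a bijection of the indices.

It is stated in [1] that the bound for single-$s$-$t$ flow carries over to this extension. However, sibling edges destroy the symmetry among the non-main instances. The next theorem shows that no polynomial bound is possible unless all #P functions are computable in polynomial time. It does not affect the result of [1] on flows between all instances of $s$ and $t$.

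**Theorem 5.** *With sibling edges, and with weights and parameters in binary, computing the maximum single-$s$-$t$ flow value of a directed template is #P-hard. This holds even with a single non-root template, of parameter $P$, in which every sibling edge leads from instance $i$ to instance $i+1\bmod P$.*

*Proof.* We reduce from counting the satisfying assignments of a 3-CNF formula with $r$ variables. We may assume that no clause repeats a variable. Let $p_1,\dots,p_r$ be the first $r$ primes, and let $P$ be their product. A residue $i$ modulo $P$ gives variable $j$ the value $i\bmod p_j$.

We forbid the classes $a\bmod p_j$ with $2\le a<p_j$. For each clause, we also forbid the unique class that falsifies it, modulo the product of the primes of its variables. There are polynomially many forbidden classes, each with a polynomially bounded modulus dividing $P$. By the Chinese remainder theorem, the residues in no forbidden class correspond bijectively to the satisfying assignments.

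Let $t$ belong to the root. All other vertices belong to a child template with parameter $P$. Create vertices $s$ and $z$, and an edge $(z,t)$ of weight $1$. For each forbidden class $a\bmod d$, add a directed cycle $c_0,\dots,c_{d-1}$ of sibling edges, and ordinary edges $(s,c_0)$ and $(c_a,z)$. Give all these edges weight $P$.

From instance $0$ of $s$, instance $i$ of $c_a$ is reachable exactly when $i\equiv a\pmod d$. So instance $i$ of $z$ is reachable exactly when $i$ lies in a forbidden class. Each reachable instance of $z$ can pass one unit to $t$. All of them can do so simultaneously, since the total is at most $P$. Hence $P-\lambda$ is the number of satisfying assignments. ∎

## 6 Conclusion

For balanced templates, the height costs only a logarithmic factor with real weights. For balanced, polynomially bounded templates, almost-linear preprocessing gives access to the flow values of all pairs. For directed, polynomially bounded templates, the overhead is $\min\{h,\sqrt n\}$ up to subpolynomial factors, and its exponent is optimal under the $k$-Cycle Hypothesis. We leave open the best dependence on the height for unbalanced templates with arbitrary real weights.
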